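# Sharp Comparison of Convergence Rates for a Parallel Viscosity Method under a Change of Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel viscosity algorithm of Qin and Kang approximates a common solution of finitely many variational inequalities with inverse-strongly monotone mappings in a Hilbert space. Its limit does not depend on the weights. We determine how much its speed can depend on them. Suppose that the viscosity parameters $\alpha_n$ decrease regularly to zero and that the other parameters stay in their usual nondegenerate ranges. If one run has norm error $O(\alpha_n^{a})$, where $0<a\le1$, then every run has error $O(\alpha_n^{a/(4-2a)})$. For gradient mappings the exponent improves to $a/2$. No error bound is assumed. Examples in $\ell^2$ show that both exponents are optimal, the second already for three metric projections. We obtain sharp analogues for general moduli of convergence and characterize polynomial convergence by a source condition.

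2020 Mathematics Subject Classification: 47H05, 47H09, 47J25

Key words and phrases: Viscosity approximation, inverse-strongly monotone mapping, strict pseudo-contraction, rate of convergence, source condition.

## 1. Introduction and preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $P_C$ be the metric projection onto $C$. We use the following terminology for a mapping $A:C\to H$.

(a) $A$ is *$\eta$-inverse-strongly monotone*, where $\eta>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

(b) $A$ is *potential* if there is a convex function $\Phi:C\to\mathbb R$ with
$$\Phi(y)\ge\Phi(x)+\langle Ax,y-x\rangle,\quad\forall x,y\in C.$$

We write $VI(C,A)$ for the set of all $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for every $y\in C$.

In what follows, $A_i:C\to H$ is $\eta_i$-inverse-strongly monotone for $i=1,\dots,N$, the set $\mathcal F=\bigcap_iVI(C,A_i)$ is nonempty, and $f:C\to C$ is a contraction with constant $\tau\in[0,1)$. We denote by $\bar x$ the unique fixed point of $P_{\mathcal F}f$ and consider the algorithm
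$$x_1\in C,\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\sum_{i=1}^N\delta_{(i,n)}P_C(x_n-\lambda_{(i,n)}A_ix_n),\tag{1.1}$$
where all parameters are nonnegative and $\alpha_n+\beta_n+\gamma_n=\sum_i\delta_{(i,n)}=1$.

Fixed point problems are included. If $S:C\to C$ is a $k$-strict pseudo-contraction, then $A_1=I-S$ is $\frac{1-k}2$-inverse-strongly monotone and $VI(C,A_1)$ is the fixed point set of $S$. Moreover, $P_C(I-(1-k)A_1)=kI+(1-k)S$.

Iiduka and Takahashi [6] and Yao and Yao [12] studied anchored schemes of Halpern type [4] in which such steps are composed. Qin and Kang [9] averaged the steps instead and used the viscosity term of Moudafi [8]. In our notation their result reads as follows.

**Theorem 1.1** ([9, Theorem 2.1]). *Let $N=3$, $A_1=I-S$ and $\lambda_{(1,n)}=1-k$. Suppose that $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. Suppose also that the weights $\delta_{(i,n)}$ have positive limits, that $0<\inf_n\lambda_{(i,n)}\le\lambda_{(i,n)}\le2\eta_i$, and that $\lambda_{(i,n+1)}-\lambda_{(i,n)}\to0$. Then $x_n\to\bar x$ in norm.*

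The weights have no influence on the limit, and the theorem gives no reason to prefer one choice to another. This raises a question: *if the algorithm converges quickly for one choice of weights, how slowly can it converge for another?*

The known rate results do not answer it. Those in [7, 10] concern residuals rather than $\|x_n-\bar x\|$. Barros, Guigues, Behling and Santos [1] obtain norm rates for Halpern's iteration under Hölder error bounds. Sulaver [11, Theorem 5.2] treats a viscosity scheme with countably many mappings and suitable $\alpha_n$ of order $1/n$, and derives the rate $O(n^{-a/(4-2a)})$ from a Hölder error bound with exponent $a$. That paper also shows, in a coordinate model, how the rate depends on the decay of the weights along an infinite family.

Two results from regularization theory are close to our method. Hofmann, Kaltenbacher and Resmerita [5] derive rates for Lavrentiev regularization of a monotone equation from a variational source condition. Our condition $(S_\rho)$ below is modelled on theirs, and Theorem 2.1(b) is an iterative counterpart of their estimate. Flemming [3] proves a converse result for convex Tikhonov regularization of linear equations.

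In this paper we show that a rate attained by a single run forces a source condition, which in turn gives a rate for all runs. We then show that the loss in this passage is unavoidable. To our knowledge, both the comparison and its sharpness are new. The comparison also applies to problems that satisfy no error bound.

We call a sequence generated by (1.1) *admissible* if

(C1) $\alpha_n>0$, $\{\alpha_n\}$ is nonincreasing, $\alpha_n\to0$ and $\limsup_n(1/\alpha_{n+1}-1/\alpha_n)<2(1-\tau)$;

(C2) $\inf_n\lambda_{(i,n)}>0$ and $\lambda_{(i,n)}\le2\eta_i$ for all $i,n$;

(C3) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;

(C4) $\liminf_n\delta_{(i,n)}>0$ for all $i$.

Condition (C1) is stronger than the assumption on $\alpha_n$ in Theorem 1.1. It allows $\alpha_n=(n+1)^{-p}$ with $0<p<1$, and $\alpha_n=c/(n+c)$ with $c>1/(2-2\tau)$. The weights and step sizes may oscillate.

A *modulus* is a nondecreasing function $\rho:[0,\infty)\to[0,\infty)$ such that $\rho(0)=\rho(0+)=0$, $\rho(1)=1$, and $\rho(t)/t$ is nonincreasing. A modulus is continuous and satisfies
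$$\rho(t)\ge t\quad(0\le t\le1),\qquad\rho(t')\le\rho(t)\max\{1,t'/t\}\quad(t>0).$$
The map $t\mapsto t^2/\rho(t)$ is an increasing bijection of $(0,\infty)$. We may therefore define $\rho^*$ by $\rho^*(0)=0$ and
$$\rho^*\big(t^2/\rho(t)\big)=\sqrt{\rho(t)}.\tag{1.2}$$
For $\alpha=t^2/\rho(t)$ we have $\rho^*(\alpha)^2/\alpha=(\rho(t)/t)^2$, so $(\rho^*)^2$ is again a modulus. If $\rho(t)=t^a$ with $0<a\le1$, then $\rho^*(t)=t^{a/(4-2a)}$.

For $y\in C$, put $D(y)=\sum_iD_i(y)$, where
$$D_i(y)=\inf_{p,q\in C}\Big\{\langle A_ip-A_i\bar x,p-\bar x\rangle+\langle A_i\bar x,q-\bar x\rangle+\|y-p\|^2+\|y-q\|^2\Big\}.\tag{1.3}$$
All four terms are nonnegative, and $D$ involves none of the parameters of (1.1). Our source condition is the following.

$(S_\rho)$ For every $R>0$ there is $K>0$ such that
$$\langle f(\bar x)-\bar x,\,y-\bar x\rangle\le K\rho\big(\sqrt{D(y)}\big),\quad\forall y\in C\text{ with }\|y-\bar x\|\le R.$$

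Below, $K$ denotes a positive constant that may change from line to line. We need two lemmas. Part (a) of the first is a variant of Chung's lemma [2].

**Lemma 1.1.** *Let $\{\alpha_n\}\subset(0,1]$ be a nonincreasing null sequence with $\limsup_n(1/\alpha_{n+1}-1/\alpha_n)<\kappa$.*

(a) *If $\varphi$ is a modulus, $t_n\ge0$, and $t_{n+1}\le(1-\kappa\alpha_n)t_n+K\alpha_n\varphi(\alpha_n)$ for large $n$, then $t_n=O(\varphi(\alpha_n))$.*

(b) *For large $n$ there is $m=m(n)>n$ with $1\le\sum_{k=n}^{m-1}\alpha_k\le2$ and $m-n\le K/\alpha_n$.*

(c) *For every small $\varepsilon>0$ there is $n$ with $\varepsilon/2<\alpha_n\le\varepsilon$.*

*Proof.* Choose $\kappa'\in(0,\kappa)$ such that $1/\alpha_{n+1}\le1/\alpha_n+\kappa'$ for large $n$. Then $\sum\alpha_n=\infty$ and, for large $n$,
$$\alpha_{n+1}\ge\alpha_ne^{-\kappa'\alpha_n}\ge(1-\kappa'\alpha_n)\alpha_n.\tag{1.4}$$
This gives (c). It also gives $\varphi(\alpha_{n+1})\ge(1-\kappa'\alpha_n)\varphi(\alpha_n)$. Hence, for large $n$, the bound $t_n\le M\varphi(\alpha_n)$ passes from $n$ to $n+1$ whenever $M\ge K/(\kappa-\kappa')$. This proves (a).

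For (b), take the least $m$ for which the sum is at least $1$. By (1.4), each term of the sum is at least $e^{-2\kappa'}\alpha_n$. ∎

**Lemma 1.2.** *Suppose that $\bar x=0$. Fix $i$, and let $0<\lambda_0\le\lambda\le2\eta_i$. For $x\in C$, put*
$$z=P_C(x-\lambda A_ix),\qquad r=x-z,\qquad E=\langle r,x\rangle.$$
*Then, with $K$ depending only on $\lambda_0$ and $\eta_i$,*

(a) $\big(1-\frac{\lambda}{4\eta_i}\big)\|r\|^2\le E$, *and in particular* $\|r\|^2\le2E$;

(b) $D_i(x)\le KE$;

(c) $\langle r,y\rangle\le K\big(E+D_i(y)+\|x\|\sqrt{D_i(y)}\big)$ *for all $y\in C$.*

*If $A_i$ is potential, the last term in* (c) *can be omitted.*

*Proof.* Write $\eta=\eta_i$, $g=A_i0$ and $\tilde A=A_i-g$. The characterization of the projection gives
$$\langle r,q-z\rangle\le\lambda\langle A_ix,q-z\rangle,\quad\forall q\in C.\tag{1.5}$$
Taking $q=0$ and using $E=\langle r,z\rangle+\|r\|^2$, we get
$$E\ge\lambda\langle g,z\rangle+\lambda\langle\tilde Ax,x\rangle-\lambda\|\tilde Ax\|\|r\|+\|r\|^2.\tag{1.6}$$
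Here $\langle g,z\rangle\ge0$ and $\langle\tilde Ax,x\rangle\ge\eta\|\tilde Ax\|^2$. Minimizing over the value of $\|\tilde Ax\|$ gives (a).

Since $\lambda\le2\eta$, we also have $\lambda\|\tilde Ax\|\|r\|\le\frac\lambda2\langle\tilde Ax,x\rangle+\|r\|^2$. Thus (1.6) yields
$$E\ge\lambda\langle g,z\rangle+\tfrac\lambda2\langle\tilde Ax,x\rangle.$$
Choosing $p=x$ and $q=z$ in (1.3) proves (b). We also obtain $\|\tilde Ax\|^2\le KE$.

For (c), fix $p,q\in C$ and let $\Delta$ be the expression in braces in (1.3). By (1.5) and $\langle r,z\rangle\le E$,
$$\langle r,y\rangle\le\|r\|\|y-q\|+E+\lambda\langle A_ix,q-z\rangle.$$
Since $q-z=(q-p)+(p-x)+r$ and $\langle g,z\rangle\ge0$,
$$\langle A_ix,q-z\rangle\le\langle g,q\rangle+\|\tilde Ax\|\big(\|q-p\|+\|r\|\big)+\langle\tilde Ax,p-x\rangle.$$
Consequently $\langle r,y\rangle\le K(E+\Delta)+\lambda\langle\tilde Ax,p-x\rangle$. By monotonicity,
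$$\langle\tilde Ax,p-x\rangle\le\langle\tilde Ap,p-x\rangle\le\Delta+\|x\|\sqrt{\Delta/\eta}.$$

If $A_i$ is potential, then $\tilde A$ has the potential $\tilde\Phi=\Phi-\Phi(0)-\langle g,\cdot\rangle\ge0$. In that case
$$\langle\tilde Ax,p-x\rangle\le\tilde\Phi(p)-\tilde\Phi(x)\le\tilde\Phi(p)\le\langle\tilde Ap,p\rangle\le\Delta.$$
Taking the infimum over $p$ and $q$ finishes the proof. ∎

## 2. Main results

In the first theorem, different admissible sequences share the data $C,A_i,f$. Their starting points and all their parameters, including $\alpha_n$, may differ.

**Theorem 2.1.** *Let $\rho$ be a modulus.*

(a) *If some admissible sequence satisfies $\|x_n-\bar x\|=O(\rho(\alpha_n))$, then $(S_\rho)$ holds.*

(b) *If $(S_\rho)$ holds, then every admissible sequence satisfies $\|x_n-\bar x\|=O(\rho^*(\alpha_n))$.*

(c) *If all $A_i$ are potential and some admissible sequence satisfies $\|x_n-\bar x\|=O(\rho(\alpha_n))$, then every admissible sequence satisfies $\|x_n-\bar x\|=O\big(\sqrt{\rho(\alpha_n)}\big)$.*

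*Proof.* After a translation we may assume that $\bar x=0$. Put $u=f(0)$. We proceed in four steps, always with $n$ large.

**Step 1: Estimates for one iteration.**

Take any admissible sequence and put $h_n=\gamma_n/(1-\alpha_n)$. By (C3), $h_n$ stays in a compact subinterval of $(0,1)$. Let $r_{i,n}$ and $E_{i,n}$ be the quantities of Lemma 1.2 for $x=x_n$ and $\lambda=\lambda_{(i,n)}$. Set
$$w_n=x_n-h_n\sum_i\delta_{(i,n)}r_{i,n},\qquad E_n=\sum_iE_{i,n}.$$
Then
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)w_n.\tag{2.1}$$
By Lemma 1.2(a) and convexity of the squared norm,
$$\|w_n\|^2\le\|x_n\|^2-2h_n(1-h_n)\sum_i\delta_{(i,n)}E_{i,n}.$$
Together with (C4) and Lemma 1.2, this gives
$$\|w_n\|^2\le\|x_n\|^2-E_n/K,\qquad\|x_n-w_n\|^2\le KE_n,\qquad D(x_n)\le KE_n,\tag{2.2}$$
and
$$\langle x_n-w_n,y\rangle\le K\big(E_n+D(y)+\|x_n\|\sqrt{D(y)}\big),\quad\forall y\in C.\tag{2.3}$$
In the potential case the last term in (2.3) is absent. The rest of the proof uses only (C1) and (2.1)–(2.3).

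**Step 2: An energy inequality.**

Since $\|x_{n+1}\|\le(1-(1-\tau)\alpha_n)\|x_n\|+\alpha_n\|u\|$, the sequence is bounded. By (2.2),
$$\langle f(x_n),w_n\rangle\le\tau\|x_n\|^2+\langle u,x_n\rangle+K\sqrt{E_n}.$$
Expand the squared norm of (2.1), and use Young's inequality to absorb the term $\alpha_n\sqrt{E_n}$. This gives
$$\|x_{n+1}\|^2\le\big(1-2(1-\tau)\alpha_n\big)\|x_n\|^2+2\alpha_n\langle u,x_n\rangle-E_n/K+K\alpha_n^2.\tag{2.4}$$

**Step 3: Proof of (a).**

Assume that $\|x_n\|=O(\rho(\alpha_n))$. Take $m=m(n)$ from Lemma 1.1(b). All sums in this step run over $n\le k<m$.

We have $\|x_k\|\le K\rho(\alpha_n)$ for $k\ge n$, and $\alpha_n\le\rho(\alpha_n)\le1$. Summing (2.4) therefore gives
$$\sum E_k\le K\rho(\alpha_n).$$
Summing (2.1) gives a representation of $u$:
$$\Big(\sum\alpha_k\Big)u=x_m-x_n+\sum\alpha_k\big(x_k+f(0)-f(x_k)\big)+\sum(1-\alpha_k)(x_k-w_k).$$
Take the inner product with $y\in C$, where $\|y\|\le R$. From (2.3) and $m-n\le K/\alpha_n$ we obtain
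$$\langle u,y\rangle\le K\Big(\rho(\alpha_n)+\frac{D(y)+\rho(\alpha_n)\sqrt{D(y)}}{\alpha_n}\Big).$$
By Lemma 1.1(c), there is $\varepsilon_0\in(0,1)$ such that
$$\langle u,y\rangle\le K\Big(\rho(\varepsilon)+\frac{D(y)}\varepsilon+\frac{\rho(\varepsilon)\sqrt{D(y)}}\varepsilon\Big),\quad0<\varepsilon\le\varepsilon_0.\tag{2.5}$$
In the potential case the last term is again absent.

If $0<\sqrt{D(y)}\le\varepsilon_0$, choose $\varepsilon=\sqrt{D(y)}$. If $D(y)=0$, let $\varepsilon\to0$. If $\sqrt{D(y)}>\varepsilon_0$, use $\langle u,y\rangle\le R\|u\|$. In each case we obtain $(S_\rho)$.

**Step 4: Proof of (b) and (c).**

Now let $\{x_n\}$ be any admissible sequence, and assume $(S_\rho)$. Put $d=\sqrt{D(x_n)}$, and let $t>0$ solve $t^2=\alpha_n\rho(t)$. By (1.2), $t^2=\alpha_n\rho^*(\alpha_n)^2$. Moreover,
$$\alpha_n\rho(d)\le\alpha_n\rho(t)(1+d/t)=t^2+td.$$
Since $d^2\le KE_n$, the two middle terms on the right of (2.4) have sum at most
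$$K(t^2+td)-d^2/K\le K't^2$$
for a constant $K'$. Also $\alpha_n\le\rho^*(\alpha_n)^2$. Hence
$$\|x_{n+1}\|^2\le\big(1-2(1-\tau)\alpha_n\big)\|x_n\|^2+K\alpha_n\rho^*(\alpha_n)^2.$$
Lemma 1.1(a), with $\varphi=(\rho^*)^2$, proves (b).

Under the hypotheses of (c), inequality (2.5) holds without its last term. Apply it with $y=x_n$ and $\varepsilon=M\alpha_n$, where $M\ge1$ is fixed:
$$2\alpha_n\langle u,x_n\rangle\le2KM\alpha_n\rho(\alpha_n)+2KD(x_n)/M.$$
For large $M$, the last term is absorbed by the negative term in (2.4). Lemma 1.1(a), with $\varphi=\rho$, proves (c). ∎

**Remark 2.1.** The use of moduli is no real restriction. If $x_n\to\bar x$ and the error is not identically zero, then a constant multiple of
$$t\mapsto\sup_n\|x_n-\bar x\|\min\{1,t/\alpha_n\}$$
is a modulus for which the hypothesis of (a) holds. On the other hand, (2.1) and (2.2) give, for large $n$,
$$\alpha_n\|f(\bar x)-\bar x\|\le\|x_{n+1}-\bar x\|+\|x_n-\bar x\|.$$
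So the error cannot be $o(\alpha_n)$ unless $f(\bar x)=\bar x$.

We next show that Theorem 2.1 is sharp for every modulus, even if only the weights are changed. Let $\Sigma_N$ be the set of vectors $\delta\in(0,\infty)^N$ with $\sum_i\delta_i=1$, and write $A_\delta=\sum_i\delta_iA_i$. Take $C=H$, $f\equiv u$, $\lambda_{(i,n)}=1$, $\beta_n=\gamma_n$ and constant weights $\delta\in\Sigma_N$. Then (1.1) becomes
$$x_{n+1}=\alpha_nu+(1-\alpha_n)\big(x_n-\tfrac12A_\delta x_n\big).\tag{2.6}$$

**Theorem 2.2.** *Let $\rho$ be a modulus. Let $\{\alpha_n\}\subset(0,\frac12]$ be a nonincreasing null sequence with $\limsup_n(1/\alpha_{n+1}-1/\alpha_n)<1$, and let $\{\vartheta_n\}$ be any positive null sequence.*

(a) *Let $N\ge2$ and $\delta^0\in\Sigma_N$. There exist $\frac12$-inverse-strongly monotone mappings $A_1,\dots,A_N$ on $\ell^2$ and $u\in\ell^2$, with $\bar x=0$, such that for every starting point the sequence* (2.6) *satisfies*
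$$\|x_n\|=O(\rho(\alpha_n))\ \text{ if }\delta=\delta^0,\qquad\limsup_{n\to\infty}\frac{\|x_n\|}{\vartheta_n\rho^*(\alpha_n)}=\infty\ \text{ if }\delta\ne\delta^0.$$

(b) *There exist closed subspaces $C_1,C_2$ of $\ell^2$, a closed convex set $C_3$ and $u\in\ell^2$ with the following property. For $A_i=I-P_{C_i}$ we have $\bar x=0$, and for every starting point the sequence* (2.6) *satisfies*
$$\|x_n\|=O(\rho(\alpha_n))\ \text{ if }\delta_1=\delta_2,\qquad\limsup_{n\to\infty}\frac{\|x_n\|}{\vartheta_n\sqrt{\rho(\alpha_n)}}=\infty\ \text{ if }\delta_1\ne\delta_2.$$

*Proof.* We build a finite-dimensional model for each scale $\varepsilon$ and take a direct sum of such models. There are four steps.

**Step 1: The models.**

For $\varepsilon\in(0,1]$, put
$$c=\sqrt{\rho(\varepsilon)},\qquad\theta=\varepsilon/\rho(\varepsilon).$$
Then $c,\theta\in(0,1]$ and $\theta c^2=\varepsilon$.

Each model lives on a Euclidean space $X$ with points $x=(s,v,w)$. We write $e=(1,0,0)$ and $s(x)=\langle x,e\rangle$. The model consists of a number $\zeta\in(0,\varepsilon]$ and of mappings
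$$B_i=L_i\quad(i<N),\qquad B_N=L_N+Q,\qquad Qx=(s(x)-c^2)_+\,e,$$
where each $L_i$ is linear and $1$-inverse-strongly monotone.

The sum of two $\eta$-inverse-strongly monotone mappings is $\frac\eta2$-inverse-strongly monotone. Hence every $B_i$ is $\frac12$-inverse-strongly monotone, and so is $B_\delta=L_\delta+\delta_NQ$.

We call $\delta$ *fast* if property (F) below holds, and *slow* if property (G) holds. In both cases $K$ may depend on $\delta$ but not on $\varepsilon$.

(F) There are $\xi\in X$ and $\theta'\ge\theta/K$ with $s(\xi)=1$, $\|\xi\|\le K$ and $L_\delta\xi=\theta'e$.

(G) For all $x\in X$ we have $s(x)\le c\|x\|+K\sqrt{\langle L_\delta x,x\rangle/\theta}$. Moreover, there is $\ell\in X$ with $s(\ell)=c$, $\|\ell\|\le K$ and $\|L_\delta^*\ell\|\le K\zeta$.

*The model for* (a). Let $X=\mathbb R\times\mathbb R\times\mathbb R^N$, and let $\mathbf e_1,\dots,\mathbf e_N$ be the standard basis of $\mathbb R^N$. Put $\omega=\theta c$ and $\zeta=\omega^2=\varepsilon^2/\rho(\varepsilon)$, so that $c=\rho^*(\zeta)$. Define
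$$\nu=(1,0,-c\delta^0),\qquad\Pi x=(0,v,w),\qquad J_ix=(0,-w_i,v\mathbf e_i),$$
$$4L_ix=\theta\langle\nu,x\rangle\nu+\big(\omega J_ix+\omega^2\Pi x\big).$$
The first summand is $\frac12$-inverse-strongly monotone because $\theta\|\nu\|^2\le2$. So is the second, because $\langle J_ix,x\rangle=\langle J_ix,\Pi x\rangle=0$, $\|J_ix\|\le\|\Pi x\|$ and $\omega\le1$. Thus $L_i$ is $1$-inverse-strongly monotone. Since
$$4\langle L_ix,x\rangle=\theta\langle\nu,x\rangle^2+\omega^2\|\Pi x\|^2,$$
the only zero of $B_1$ is $0$.

The weight $\delta^0$ is fast. To see this, put
$$v_0=\frac{\|\delta^0\|^2}{\|\delta^0\|^2+\omega^2},\qquad\xi_0=\Big(1+c\omega v_0,\ v_0,\ \frac{\omega v_0}{\|\delta^0\|^2}\,\delta^0\Big).$$
Then $\langle\nu,\xi_0\rangle=1$, and substitution gives $4L_{\delta^0}\xi_0=\theta e$. Also $1\le s(\xi_0)\le2$ and $\|\xi_0\|\le3$. So (F) holds with $\xi=\xi_0/s(\xi_0)$.

Every $\delta\ne\delta^0$ is slow. The inequality in (G) follows from $s(x)=\langle\nu,x\rangle+c\langle\delta^0,w\rangle$. Distinct points of $\Sigma_N$ are linearly independent, so there is $z\in\mathbb R^N$ with $\langle z,\delta\rangle=0$ and $\langle z,\delta^0\rangle=1$. For $\ell=(c,0,z)$ we have $\langle\nu,\ell\rangle=0$ and $\sum_i\delta_iJ_i\ell=0$. As each $J_i$ is skew-symmetric, $4L_\delta^*\ell=\zeta(0,0,z)$.

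*The model for* (b). Let $X=\mathbb R^3$, $N=3$ and $\zeta=\varepsilon$, so that $c=\sqrt{\rho(\zeta)}$. Put
$$\nu_\pm=(\pm\sqrt\theta,-1,\sqrt\varepsilon),\qquad d=\|\nu_\pm\|^2\in[1,3],$$
$$L_1x=\frac{\langle\nu_+,x\rangle}d\,\nu_+,\qquad L_2x=\frac{\langle\nu_-,x\rangle}d\,\nu_-,\qquad L_3x=(0,v,0).$$
Then $I-B_1$, $I-B_2$ and $I-B_3$ are the projections onto $\nu_+^\perp$, $\nu_-^\perp$ and $\{x:v=0,\ s\le c^2\}$, respectively. We have
$$2\sqrt\theta\,s(x)=\langle\nu_+,x\rangle-\langle\nu_-,x\rangle.$$
This proves the inequality in (G), and shows that $s(x)=0$ at every common zero of the $B_i$.

If $\delta_1=\delta_2$, then $L_\delta e=(2\delta_1\theta/d)e$, so $\delta$ is fast. If $\delta_1\ne\delta_2$, put
$$b=\frac{4\delta_1\delta_2}{d(\delta_2-\delta_1)},\qquad\ell=\Big(c,\ \frac{b\sqrt\varepsilon}{\delta_3},\ \frac{\delta_1+\delta_2}{\delta_2-\delta_1}+\frac b{\delta_3}\Big).$$
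Using $c\sqrt\theta=\sqrt\varepsilon$, we find that $\delta_1\langle\nu_+,\ell\rangle=\delta_2\langle\nu_-,\ell\rangle=bd\sqrt\varepsilon/2$. Hence $L_\delta^*\ell=L_\delta\ell=(0,0,b\varepsilon)$, and $\delta$ is slow.

**Step 2: The direct sum.**

Choose $\varepsilon_j\in(0,1]$ with $\varepsilon_j\to0$ such that
$$\vartheta_k\le4^{-j}\quad\text{whenever }\alpha_k\le\varepsilon_j.\tag{2.7}$$
Let $B_i^{(j)},c_j,\zeta_j$ belong to the model with $\varepsilon=\varepsilon_j$. On $H=\ell^2(X)\cong\ell^2$, define
$$A_ix=\Big(2^{-j}B_i^{(j)}\big(2^jx^{(j)}\big)\Big)_{j\ge1},\qquad u=(2^{-j}e)_{j\ge1}.$$
These mappings are $\frac12$-inverse-strongly monotone and vanish at $0$. Every common zero is orthogonal to $u$, so $\bar x=0$. In case (b), $A_i=I-P_{C_i}$, where $C_i$ is the product in $H$ of the sets of Step 1 scaled by $2^{-j}$.

For each $j$, the sequence $y_k=2^jx_k^{(j)}$ satisfies
$$y_{k+1}=\alpha_ke+(1-\alpha_k)\big(y_k-\tfrac12B_\delta^{(j)}y_k\big).\tag{2.8}$$

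**Step 3: Fast weights give the rate $\rho$.**

Work first in one model. For $t>0$, let $\psi(t)>0$ solve
$$\theta'\psi+\delta_N(\psi-c^2)_+=t.$$
By (F), $B_\delta(\psi(t)\xi)=te$. The function $\psi$ is increasing and concave, with $\psi(0+)=0$. We have
$$\psi(t)\le\frac t{\theta'}\le K\frac{t\rho(\varepsilon)}\varepsilon\le K\rho(t)\quad(t\le\varepsilon),$$
$$\psi(t)\le c^2+\frac t{\delta_N}\le K\rho(t)\quad(\varepsilon\le t\le2).$$

Put $t_n=2\alpha_n/(1-\alpha_n)\le4\alpha_n$. By (1.4), $1-K\alpha_n\le t_{n+1}/t_n\le1$ for large $n$. Concavity then gives
$$0\le\psi(t_n)-\psi(t_{n+1})\le K\alpha_n\psi(t_n).$$
All these constants are independent of $\varepsilon$. Therefore the vectors $z_n=\big(2^{-j}\psi^{(j)}(t_n)\xi^{(j)}\big)_j\in H$ satisfy
$$A_\delta z_n=t_nu,\qquad\|z_n\|\le K\rho(\alpha_n),\qquad\|z_{n+1}-z_n\|\le K\alpha_n\rho(\alpha_n).$$

The mapping $x\mapsto\alpha_nu+(1-\alpha_n)(x-\frac12A_\delta x)$ is $(1-\alpha_n)$-Lipschitz and sends $z_n$ to $(1-\alpha_n)z_n$. It follows that
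$$\|x_{n+1}-z_{n+1}\|\le(1-\alpha_n)\|x_n-z_n\|+K\alpha_n\rho(\alpha_n).$$
Lemma 1.1(a), with $\kappa=1$, gives $\|x_n\|=O(\rho(\alpha_n))$.

**Step 4: Slow weights give the lower bound.**

Fix a slow $\delta$. We claim that there is $\kappa_0>0$ such that, for all large $j$, the sequence (2.8) satisfies
$$\|y_k\|\ge\kappa_0c_j\quad\text{for some }k\text{ with }\alpha_k\le\zeta_j.\tag{2.9}$$

We drop the index $j$. Let $M\ge1$ be a constant to be chosen. By Lemma 1.1, for large $j$ there is $n$ with $\zeta/(2M)<\alpha_n\le\zeta/M$ for which $m=m(n)$ is defined. Put $\mu=\max_{n\le k\le m}\|y_k\|$. If $\mu>c$, there is nothing to prove, so assume that $\mu\le c$. Sums again run over $n\le k<m$.

We first show that $Q$ contributes little on this interval. Set
$$q_k=(s(y_k)-c^2)_+,\qquad G_k=\langle B_\delta y_k,y_k\rangle,\qquad\hat y_k=y_k-\tfrac12B_\delta y_k.$$
Then
$$G_k\ge\langle L_\delta y_k,y_k\rangle+\delta_Nc^2q_k,\qquad\|B_\delta y_k\|^2\le2G_k.$$
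Using (G) and $\theta\le1$, we obtain
$$\|\hat y_k\|^2\le\|y_k\|^2-G_k/2,\qquad s(\hat y_k)\le c\mu+K\sqrt{G_k/\theta}.$$
Expanding (2.8), and using $\alpha_k\le\frac12$ and Young's inequality, gives
$$\|y_{k+1}\|^2\le\|y_k\|^2-G_k/16+2\alpha_kc\mu+K\alpha_k^2/\theta.$$
Sum this inequality, noting that $\mu^2\le c\mu$ and $\alpha_n/\theta\le\varepsilon/(M\theta)=c^2/M$. The result is
$$\delta_N\sum q_k\le K_1\Big(\frac\mu c+\frac1M\Big),\tag{2.10}$$
where $K_1\ge1$ is independent of $j$ and $M$.

Next, take the inner product of (2.8) with $\ell$ and sum:
$$c\sum\alpha_k=\langle\ell,y_m-y_n\rangle+\sum\alpha_k\langle\ell,y_k\rangle+\sum\frac{1-\alpha_k}2\Big(\langle L_\delta^*\ell,y_k\rangle+c\,\delta_Nq_k\Big).$$
We have $1\le\sum\alpha_k\le2$ and $(m-n)\zeta\le KM$. Thus (G) and (2.10) imply
$$c\le K_2M\mu+K_1\mu+K_1c/M,$$
with $K_2$ independent of $j$ and $M$. The choice $M=2K_1$ proves (2.9).

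For the index $k$ in (2.9), we have $\|x_k\|\ge2^{-j}\kappa_0c_j$. By (2.7), $\vartheta_k\le4^{-j}$. Finally, $c_j\ge\rho^*(\alpha_k)$ in case (a), and $c_j\ge\sqrt{\rho(\alpha_k)}$ in case (b). The quotient in the theorem is therefore at least $2^j\kappa_0$ at this index. Letting $j\to\infty$ completes the proof. ∎

For power rates we obtain the following.

**Corollary 2.1.** *Let $0<a\le1$. If one admissible sequence has error $O(\alpha_n^a)$, then every admissible sequence has error $O(\alpha_n^{a/(4-2a)})$. If all $A_i$ are potential, every admissible sequence has error $O(\alpha_n^{a/2})$. Neither exponent can be increased in general.*

*Moreover, the following statements are equivalent:*

(i) *some admissible sequence has error $O(\alpha_n^b)$ for some $b>0$;*

(ii) *there is $b>0$ such that every admissible sequence has error $O(\alpha_n^b)$;*

(iii) *$(S_\rho)$ holds with $\rho(t)=t^b$ for some $b\in(0,1]$.*

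*Proof.* Apply Theorem 2.1 to power functions. For sharpness, apply Theorem 2.2 with $\rho(t)=t^a$ and $\vartheta_n=1/\log(1/\alpha_n)$. ∎

**Remark 2.2.** (1) For $N=3$, the example in Theorem 2.2(a) satisfies all hypotheses of Theorem 1.1. Indeed, for any $k\in(0,1)$, the mapping $S=I-A_1/(1-k)$ is a $k$-strict pseudo-contraction with $kI+(1-k)S=I-A_1$.

(2) In that example, an arbitrarily small change of $\delta^0$ causes the full loss. For $a=1/2$, the exponent falls from $1/2$ to $1/6$.

(3) The examples are infinite-dimensional and depend on $\{\vartheta_n\}$, and their lower bounds hold along subsequences. We do not claim sharpness in any fixed finite dimension.

## 3. Applications

We first compare averaging with composition. Put $T_{i,n}=P_C(I-\lambda_{(i,n)}A_i)$ and consider
$$x_1\in C,\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT_{N,n}\cdots T_{1,n}x_n,\tag{3.1}$$
again with $\alpha_n+\beta_n+\gamma_n=1$. We call such a sequence admissible if (C1)–(C3) hold and $\sup_n\lambda_{(i,n)}<2\eta_i$ for $i<N$. The scheme of Yao and Yao [12] has this form, with $f$ constant, $A_1=A_2=A$, $A_3=I-S$ for a nonexpansive $S$, and $\lambda_{(3,n)}=1$.

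**Theorem 3.1.** *Theorem 2.1 remains true when admissible sequences of both types* (1.1) *and* (3.1) *are allowed in its hypotheses and conclusions. In particular, an admissible parallel scheme has a polynomial rate in $\alpha_n$ if and only if an admissible sequential scheme for the same data has one.*

*Proof.* Assume that $\bar x=0$. It suffices to verify (2.1)–(2.3) for (3.1). Fix a large $n$ and put
$$p_0=x_n,\qquad p_i=T_{i,n}p_{i-1},\qquad r_i=p_{i-1}-p_i,\qquad E_{i,n}=\langle r_i,p_{i-1}\rangle.$$
Let $E_n=\sum_iE_{i,n}$ and $w_n=(1-h_n)x_n+h_np_N$, where $h_n=\gamma_n/(1-\alpha_n)$. Then (2.1) holds, and
$$G:=\|x_n\|^2-\|w_n\|^2=h_n\sum_i\big(2E_{i,n}-\|r_i\|^2\big)+h_n(1-h_n)\Big\|\sum_ir_i\Big\|^2.$$
By Lemma 1.2(a), every summand is nonnegative, so $\|p_i\|\le\|x_n\|$ for all $i$.

For $i<N$, the same lemma and the strict step-size bound give $E_{i,n}\le KG$ and $\|r_i\|^2\le KG$. The last term of $G$ then gives $\|r_N\|^2\le KG$, and hence $E_{N,n}\le KG$. Thus $E_n\le KG$.

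From (1.3) and Lemma 1.2,
$$D_i(x_n)\le2D_i(p_{i-1})+4\|x_n-p_{i-1}\|^2\le KE_n.$$
Since $x_n-w_n=h_n\sum_ir_i$, the remaining inequalities in (2.2) and (2.3) follow from Lemma 1.2(a) and (c). ∎

The next result relates $(S_\rho)$ to error bounds of the kind used in [1, 11].

**Theorem 3.2.** *Fix $\lambda_i\in(0,2\eta_i]$ and a modulus $\rho$. Suppose that on each bounded subset of $C$ there is $K$ such that*
$$\operatorname{dist}(y,\mathcal F)\le K\rho\Big(\sum_i\|y-P_C(y-\lambda_iA_iy)\|\Big).\tag{3.2}$$
*Then $(S_\rho)$ holds. Conversely, for every modulus $\rho$ there is a problem in $\ell^2$ that satisfies $(S_\rho)$ but satisfies* (3.2) *for no modulus.*

*Proof.* Assume that $\bar x=0$. Fix $i$ and $p,q\in C$, and let $\Delta$ be the expression in braces in (1.3). Put $g=A_i0$ and $z=P_C(y-\lambda_ig)$.

The point $z$ minimizes $2\lambda_i\langle g,\cdot\rangle+\|y-\cdot\|^2$ over $C$, and $\langle g,z\rangle\ge0$. Hence $\|y-z\|^2\le K\Delta$. Also,
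$$\|z-P_C(y-\lambda_iA_iy)\|\le\lambda_i\|A_ip-g\|+\frac{\lambda_i}{\eta_i}\|y-p\|\le K\sqrt\Delta.$$
So the sum in (3.2) is at most $K\sqrt{D(y)}$. Since $\langle f(0),P_{\mathcal F}y\rangle\le0$, we have $\langle f(0),y\rangle\le\|f(0)\|\operatorname{dist}(y,\mathcal F)$. This proves $(S_\rho)$.

The example in Theorem 2.2(a) satisfies $(S_\rho)$ by Theorem 2.1(a), and it has $\mathcal F=\{0\}$. Let $y^j$ be the unit vector $(0,1,0)$ in its $j$-th summand. Then $\operatorname{dist}(y^j,\mathcal F)=1$, while $\|A_iy^j\|\le\sqrt{\zeta_j}\to0$ for every $i$. Thus (3.2) fails for every modulus. ∎

We close with the convex feasibility problem.

**Theorem 3.3.** *Let $C_1,\dots,C_N\subset H$ be closed convex sets with nonempty intersection $\mathcal F$, and let $u\in H$. Consider the sequences*
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\sum_{i=1}^N\delta_{(i,n)}P_{C_i}x_n,$$
*with parameters as in* (1.1) *satisfying* (C1) *with $\tau=0$,* (C3) *and* (C4)*. Let $\rho$ be a modulus. If one of these sequences satisfies $\|x_n-P_{\mathcal F}u\|=O(\rho(\alpha_n))$, then all of them satisfy*
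$$\|x_n-P_{\mathcal F}u\|=O\big(\sqrt{\rho(\alpha_n)}\big).$$
*For three sets in $\ell^2$, this conclusion is optimal in the sense of Theorem 2.2(b).*

*Proof.* The mapping $A_i=I-P_{C_i}$ is $1$-inverse-strongly monotone and is the gradient of the convex function $\frac12\operatorname{dist}(\cdot,C_i)^2$. Apply Theorem 2.1(c) with $C=H$ and $\lambda_{(i,n)}=1$, and then Theorem 2.2(b). ∎
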